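# A Short Proof of the Stopping Bounds for Reproducible Model Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xu and Hooker stabilize model distillation by enlarging a pseudo sample until a multiple test separates the best student model from its competitors. Their main theorem bounds the probability that the test asks for more data, and the sample size it asks for. We derive both bounds from one union bound, by comparing every student with the student of least *expected* loss. The sample size bound is proved exactly as stated. The probability bound is false as printed, because the original proof drops an unbounded term from an exponent. We prove it with that term restored and with a smaller constant. For a fixed collection of students and large samples, we also prove the printed form in every case where it is true.

**Keywords:** Model Distillation, Multiple Testing, Reproducibility, Ranking and Selection

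## 1 Introduction

Model distillation explains a black-box "teacher" by fitting an interpretable "student" to its predictions on simulated inputs. Since the inputs are random, two runs may give different explanations. Tests that choose the simulation size so as to prevent this were developed for decision trees [1] and for LIME [2]. Zhou, Xu and Hooker [3] gave a test for any finite collection of students. Their Theorem 1 states that (i) the test stops with probability exponentially close to one, and (ii) the next sample size is, with high probability, below an explicit threshold.

The only proof we know of is the one in [3]. It first treats two students, describing the next sample size through a truncated normal law. It then passes to many students by conditioning on the empirical winner, and finishes with the mean value theorem and estimates of normal quantiles. Two steps need repair. Unconditional normal laws are used after conditioning on the winner, and a shift inside a Gaussian exponent is discarded as negligible.

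In this paper we *work with the population winner, which is not random*. If this student beats every competitor by a sufficient margin, then it is also the empirical winner and the test is passed. One union bound therefore controls the whole distribution of the next sample size. The two-student case, the conditioning, the truncated normal law, the mean value estimates and the separate argument for (ii) all become unnecessary.

Comparing each alternative with the true best is a classical device in ranking and selection [4, 5]. Glynn and Juneja [6] use it to reduce the exponential rate of false selection to pairwise rates. Our contribution is to apply it to this stopping rule. Inference that does condition on the empirical winner is developed in [7, 8], but we do not need it.

Part (i) cannot be proved verbatim in general, since it has counterexamples. We prove a stronger version of the inequality that [3] reaches before discarding the shift, and we determine when the shift may be discarded. All comparisons refer to the arXiv version of [3].

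Section 2 recalls the test, Section 3 states the results, Section 4 gives an exactly solvable example, and Section 5 concludes. Proofs are in Appendix A, where A.1 and A.2 contain the entire proof of the main theorem.

## 2 Methodology

We describe one round of the procedure of [3]. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and define $Z_\beta$ by $\Phi(-Z_\beta)=\beta$. The level $\alpha\in(0,1/2)$ is fixed throughout.

### 2.1 Differences of Average Losses

Fix a teacher $F$, a loss $l$ and students $S_1,\dots,S_N$, with $N\ge2$. Given i.i.d. inputs $X_1,\dots,X_n$, with $n\ge 2$, put

$$
d_{jk}=\frac1n\sum_{i=1}^n\big[l(F(X_i),S_j(X_i))-l(F(X_i),S_k(X_i))\big].
$$

For $j\ne k$, let $\mu_{jk}$ and $\sigma_{jk}^2>0$ be the mean and variance of one summand. As in the analysis of [3], the variances are treated as known and the sample size is not capped.

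### 2.2 The Stopping Rule

Let $\hat k$ index the student with the least average loss. The p-value of a competitor $j$, projected to sample size $s$, is

$$
p_{s,j}=\Phi\Big(-\sqrt{\frac s2}\,\frac{d_{j\hat k}}{\sigma_{j\hat k}}\Big).
$$

The next sample size is

$$
n'=\min\Big\{s\in\mathcal G:\ \sum_{j\ne\hat k}p_{s,j}\le\alpha\Big\}.
$$

Here $\mathcal G=\{(1+t\rho)n:t=0,1,\dots\}$ for a linear search with rate $\rho>0$, and $\mathcal G=[n,\infty)$ for an exact search. The procedure stops precisely when $n'=n$. Its stopping and continuation probabilities are

$$
\omega_1=P(n'=n),\qquad \omega_2=P(n'>n)=1-\omega_1 .
$$

When the procedure continues, the appendix of [3] uses instead the least $s$ at which every $p_{s,j}\le\alpha/(N-1)$. Our proof verifies this stronger condition, so it covers that choice too.

## 3 Theory

We keep the two assumptions of [3]. Let $\eta_{jk}=\mu_{jk}/\sigma_{jk}$ and $\eta^*=\min_{j\ne k}|\eta_{jk}|$.

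**Assumption 1.** For each $j\ne k$, $d_{jk}\sim\mathcal N(\mu_{jk},\sigma_{jk}^2/n)$.

No independence or joint normality of the different $d_{jk}$ is required.

**Assumption 2.** A complexity constraint $C$ determines $N=N(C)$ and $\eta^*=\eta^*(C)$.

This assumption only fixes notation, and we suppress $C$. The separation hypothesis of [3] is $\eta^*\gg\sqrt{(\log N)/n}$, that is,

$$
n\eta^{*2}/\log N\longrightarrow\infty, \tag{1}
$$

where the students may vary with $n$. Set

$$
K=N\sqrt{\frac8\pi\log\frac N{2\alpha}},\qquad B=(4n\log n)\,N^2\log\frac N{2\alpha}.
$$

Theorem 1 of [3] asserts that, for large $n$, $n'<B$ with high probability and

$$
\omega_2\le K e^{-n\eta^{*2}/2}. \tag{2}
$$

When $\eta^*>0$ the expected losses are distinct. Label the students so that $S_1$ has the least expected loss, and define

$$
\gamma=\min_{j\ne1}\eta_{j1}\ \ge\ \eta^*,\qquad c=\sqrt2\,Z_{\alpha/(N-1)},\qquad \varepsilon=\frac{c}{\sqrt n\,\eta^*}.
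$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\eta^*>0$. For every $s\in\mathcal G$,*

$$
P(n'>s)\le (N-1)\,\Phi\big(c\sqrt{n/s}-\sqrt n\,\gamma\big). \tag{3}
$$

*If (1) holds, then $\varepsilon\to0$, and for large $n$:*

*(i) The continuation probability satisfies*

$$
\omega_2=1-\omega_1\ \le\ \frac{N-1}{2}\,e^{-(\sqrt n\gamma-c)^2/2}\ \le\ K e^{-(1-\varepsilon)^2n\eta^{*2}/2}. \tag{4}
$$

*Moreover, (2) holds as printed whenever $\sqrt n(\gamma-\eta^*)\ge c$.*

*(ii) With probability at least $1-e^{-(1-o(1))n\eta^{*2}/2}$, which tends to one,*

$$
n'<(4n\log n)\,N^2\log\frac N{2\alpha}.
$$

For comparison, Step 2 of the proof in [3] reaches the bound

$$
\omega_2\le (N-1)\,\frac{2Z_{\alpha/(N-1)}}{\sqrt\pi}\,e^{-(\sqrt n\eta^*-c)^2/2}
$$

and obtains (2) by deleting $c$. Its auxiliary lemma assumes $Z_{\alpha/(N-1)}\ge1$, and in that range the first bound in (4) is strictly stronger. Deleting $c$ amounts to setting $\varepsilon=0$ in (4). This preserves the leading term of the exponent, but it divides the bound by $e^{c\sqrt n\eta^*-c^2/2}$, which is unbounded. The next result shows exactly when the deletion is legitimate.

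**Proposition 2.** *Fix the teacher, the students and the input distribution, and let Assumption 1 hold with $\eta^*>0$. Then $e^{n\gamma^2/2}\omega_2\to\infty$ as $n\to\infty$. Inequality (2) holds for all large $n$ if $\gamma>\eta^*$. If $\gamma=\eta^*$, it fails for all large $n$, even with $K$ replaced by any other constant.*

Thus the printed inequality fails precisely when the best student belongs to a pair attaining $\eta^*$. This is always the case when $N=2$.

## 4 An Example

Take squared error loss, $X\sim\mathcal N(0,1)$, $F(x)=2x$, $S_1(x)=x$ and $S_2(x)=x+0.2$. The loss difference is $0.04-0.4X$, so Assumption 1 holds exactly, $\gamma=\eta^*=0.1$, and (1) is satisfied. The procedure continues if and only if $|\sqrt n\,d_{21}/\sigma_{21}|<c$. Hence

$$
\omega_2=\Phi(c-0.1\sqrt n)-\Phi(-c-0.1\sqrt n).
$$

Table 1 evaluates this formula and the two bounds.

| $n$ | Exact $\omega_2$ | First bound in (4) | Printed bound (2) |
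|---|---|---|---|
| 2,500 | $3.75\times10^{-3}$ | $1.40\times10^{-2}$ | $2.06\times10^{-5}$ |
| 10,000 | $8.35\times10^{-15}$ | $8.16\times10^{-14}$ | $1.07\times10^{-21}$ |
| 40,000 | $3.34\times10^{-70}$ | $7.41\times10^{-69}$ | $7.64\times10^{-87}$ |

**Table 1.** Continuation probabilities for $\alpha=0.05$, where $c\approx2.326$. The printed bound is below the true value in every row.

## 5 Conclusions

Both conclusions of [3] follow from a single event, namely that the population-best student wins by a margin. The sample size bound stands as stated. The stopping bound stands once its exponent carries a factor $1-o(1)$, and this factor cannot be removed in general. The practical message of [3] is unchanged: complex student classes are harder to stabilize because they contain more candidates with smaller gaps. Like the original analysis, ours assumes normal loss differences and does not account for randomness in the teacher or the candidates.

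## Appendix A Proofs

### A.1 Auxiliary Lemma

We use one standard tail bound.

**Lemma 3.** *For $x\ge0$, $\Phi(-x)\le\frac12e^{-x^2/2}$.*

*Proof.* $\Phi(-x)=\int_0^\infty\phi(x+v)\,dv\le e^{-x^2/2}\int_0^\infty\phi(v)\,dv$. ∎

### A.2 Proof of Theorem 1

For $j\ne1$, let $T_j=\sqrt n\,d_{j1}/\sigma_{j1}$. This variable is normal, with variance one and mean at least $\sqrt n\gamma$.

Suppose that $T_j\ge c\sqrt{n/s}$ for all $j\ne1$. Then every $d_{j1}$ is positive, so $\hat k=1$, and

$$
p_{s,j}=\Phi\Big(-\sqrt{\frac{s}{2n}}\,T_j\Big)\le\Phi\Big(-\frac c{\sqrt2}\Big)=\frac{\alpha}{N-1}\qquad(j\ne1).
$$

These p-values sum to at most $\alpha$, so $n'\le s$. Consequently,

$$
P(n'>s)\le\sum_{j\ne1}P\big(T_j<c\sqrt{n/s}\big)\le(N-1)\,\Phi\big(c\sqrt{n/s}-\sqrt n\gamma\big),
$$

which is (3). Lemma 3 at $x=c/\sqrt2$ gives $c^2\le4\log\frac{N-1}{2\alpha}$, so (1) implies $\varepsilon\to0$.

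(i) For large $n$ we have $\sqrt n\gamma-c\ge(1-\varepsilon)\sqrt n\eta^*\ge0$. Take $s=n$ in (3) and apply Lemma 3. Since $K>N$, this gives (4). If $\sqrt n\gamma-c\ge\sqrt n\eta^*$, the first bound in (4) gives (2).

(ii) Since $B>n$, the first bound in (4) and hypothesis (1) give

$$
P(n'\ge B)\le\omega_2\le \exp\big\{\log N-(1-\varepsilon)^2n\eta^{*2}/2\big\}=e^{-(1-o(1))n\eta^{*2}/2}. \qquad ∎
$$

### A.3 Proof of Proposition 2

Put $u=\sqrt n\gamma$ and $a=Z_\alpha/\sqrt2>0$, and choose $j$ with $\eta_{j1}=\gamma$. If all the $T_i$ are positive and $T_j<2a$, then $\hat k=1$ and $p_{n,j}>\alpha$, so the procedure continues. For $u\ge2a$, the density of $T_j$ on $(a,2a)$ is at least $\phi(u-a)$. By Lemma 3,

$$
\omega_2\ \ge\ P(a<T_j<2a)-\sum_{i\ne1}P(T_i\le0)\ \ge\ e^{-u^2/2}\Big(a\,\phi(a)\,e^{au}-\frac{N-1}2\Big).
$$

The bracket tends to infinity. This proves the first claim and settles the case $\gamma=\eta^*$. If $\gamma>\eta^*$, then $\sqrt n(\gamma-\eta^*)\ge c$ for all large $n$, and Theorem 1(i) applies. ∎

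### A.4 Two Complements

Neither remark is needed for the results above. Write $m=\sqrt n\eta^*$.

**The explicit probability in (ii).** The theorem in [3] says only "with high probability", but its proof gives an explicit estimate, which we can also recover. Take $\mathcal G=[n,\infty)$ and, following [3], $\delta=1/(N\sqrt{\log n})$. Then $s=nc^2/\delta^2$ lies in $[n,B)$ for large $n$.

For fixed students, $2\delta(m-\delta)\ge1$ eventually. So (3) and the inequality $\Phi(-x)\le\int_x^\infty (v/x)\phi(v)\,dv=\phi(x)/x$, valid for $x>0$, give

$$
P(n'\ge B)\le 2\delta(N-1)\,\phi(m-\delta)\le\sqrt{\frac{2}{\pi\log n}}\;e^{-(m-\delta)^2/2}.
$$

This is the estimate of [3] before it deletes $\delta$ from the exponent.

If the students vary with $n$, note that $n'>s$ forces $|\sqrt n\,d_{jk}/\sigma_{jk}|<\delta$ for some pair. For $m\ge\delta$, each pair does so with probability at most $2\delta\phi(m-\delta)$. The same estimate therefore holds with an extra factor $N/2$, which is $e^{o(m^2)}$ under (1).

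**Estimated variances.** Suppose the test uses the sample variances $\hat\sigma_{jk}^2$. Assume (1) and $\log N=o(n)$; the latter follows from (1) when $\eta^*$ is bounded.

By Cramér's theorem [9], independent random variables whose sum is normal are themselves normal. Hence $(n-1)\hat\sigma_{j1}^2/\sigma_{j1}^2\sim\chi^2_{n-1}$. Let $r=\sqrt{2+2m^2/(n-1)}$. Markov's inequality applied to $e^{\chi^2_{n-1}/4}$ gives

$$
P(\hat\sigma_{j1}>r\sigma_{j1})\le2^{(n-1)/2}e^{-(n-1)r^2/4}\le e^{-m^2/2}.
$$

As in A.2, the procedure stops if $T_j\ge cr$ and $\hat\sigma_{j1}\le r\sigma_{j1}$ for all $j\ne1$. Since $(cr/m)^2=2\varepsilon^2+2c^2/(n-1)\to0$, we again obtain

$$
P(n'\ge B)\le\omega_2\le(N-1)\big[\Phi(cr-m)+e^{-m^2/2}\big]\le e^{-(1-o(1))n\eta^{*2}/2}.
$$
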